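# Nearly Space-Optimal Algorithm for Truth Discovery via Landmark Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract** Truth discovery asks for a consensus vector, together with a reliability for each source, given $n$ conflicting reports in $\mathbb R^d$. For constant $\epsilon$, Huang, Ding and Xu computed a $(1+\epsilon)$-approximation in $O(dn^2(\log n+\log d))$ time and $O(dn(\log n+\log d))$ space. We show that the input need not be stored at all. For every fixed $k\ge1$ and all $n\geq 8$, a $(1+\epsilon)$-approximation can be found with constant probability in $k$ sequential passes, $O(d\epsilon^{-1/(2k)})$ space and $O(dn\epsilon^{-1/(2k)})$ time, whatever the order and the spread of the points. In particular, one pass and $O(d/\sqrt\epsilon)$ space suffice. We also prove that the exponent $1/(2k)$ in the space bound is optimal for every $k$. The algorithm is based on a data structure, the landmark sketch, which estimates vector-valued kernel sums with an error inversely proportional to its size.

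**Keywords** Geometric optimization · Data streams · High dimensions · Space lower bounds

## 1 Introduction

When many sources describe the same object, their reports usually disagree, and a few bad sources can pull the average far from the correct answer. Truth discovery estimates the answer and the reliability of the sources jointly; see [18] for a survey. The number of sources and the number of attributes can both be large, so it is natural to ask how much of the data an algorithm has to keep.

The standard geometric formulation is as follows.

**Definition 1** (Truth Discovery [16,18]). Given points $P=\{p_1,\dots,p_n\}$ in $\mathbb R^d$, not necessarily distinct, find a truth vector $x\in\mathbb R^d$ and weights $w_i$ attaining

$$\min\ \sum_{i=1}^n w_i\|p_i-x\|^2\quad\text{s.t.}\quad\sum_{i=1}^n e^{-w_i}=1. \tag{1}$$

We allow $w_i=\infty$ when $p_i=x$, with $\infty\cdot0=0$.

Ding, Gao and Xu [5] gave the first $(1+\epsilon)$-approximation (see also [6]). Its time and space depend on the spread ratio of $P$. Huang, Ding and Xu [11, Theorem 4] removed this dependence with their range cover data structure. Their algorithm succeeds with constant probability and uses $O(dn^2(\log n+\log d))$ time and $O(dn(\log n+\log d))$ space. It keeps the whole input in memory, and its running time hides a factor at least exponential in $1/\epsilon$. Li, Xu and Ye [17] gave an approximation scheme for a different, probabilistic model. Single-pass methods have also been proposed for probabilistic models [25], but they carry no guarantee for (1).

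In this paper we determine the trade-off between accuracy, space and the number of passes. For every fixed $k$, our algorithm reads the points $k$ times in an arbitrary order and uses $O(d\epsilon^{-1/(2k)})$ words of space and $O(dn\epsilon^{-1/(2k)})$ time (Theorem 2). For constant $\epsilon$, both bounds of [11] improve by a factor of $n(\log n+\log d)$. The main point, however, is the dependence of the space on $\epsilon$. The bound holds for all $\epsilon\in(0,1)$, and its exponent cannot be lowered for any $k$ (Theorem 3). For one pass, it is optimal up to logarithmic factors whenever $n,d\ge\epsilon^{-1/2}$. For $k\ge2$, it is optimal up to logarithmic factors when $n\ge d\approx\epsilon^{-1/(2k)}$. We do not claim optimality in the other ranges of $d$.

The algorithm runs gradient descent on a smoothed form of (1) without access to the data. Each gradient comes from a *landmark sketch* that was built before the query point was known. A random sample of $m$ points estimates an average with error of order $1/\sqrt m$. A sketch with $m$ landmarks has error of order $1/m$ in every dimension. As a result, a pass that stores $O(s)$ vectors shrinks a ball containing the solution by a factor of $s$.

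**Model.** The numbers $n$ and $\epsilon$ are known in advance. A word holds a real number, and arithmetic, rounding, $\exp$, $\ln$ and drawing a random integer take unit time. Section 3.3 shows that for integer inputs the stored words need only logarithmically many bits. Hidden constants depend on $k$ only, and $B(c,\delta)$ is the closed ball with center $c$ and radius $\delta$.

**Related Problems and Techniques:** Small uniform samples suffice for the geometric median and for power means [2,24]. For scalar kernel sums, discrepancy methods give error $\gamma$ with about $\min\{\sqrt d/\gamma,1/\gamma^2\}$ points [15,22]. We need $O(1/\gamma)$ points, for sums of vectors. Our sketch combines three known ideas: counting from the moment an item is sampled [1,9], learning from randomly revealed labels [3] (here by Kaczmarz projections [14]), and using a kernel regression as a control variate [21]. The descent uses growing sample sizes as in [8] and a new reference point in each pass as in [13]. The lower bound follows the round elimination scheme for pointer chasing [10,20], with unit vectors as pointers. Quadratic space lower bounds for one-pass linear algebraic problems were proved by Dagan, Kur and Shamir [4].

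## 2 Landmark Sketch Data Structure

Let $q_1,\dots,q_N\in\mathbb R^d$ be a stream. Let $\phi$ map these points into a real Hilbert space, and write $\phi_t=\phi(q_t)$. After the stream has ended, we receive a vector $f$ of that space and a point $x\in\mathbb R^d$, and we want to estimate

$$G(f,x)=\sum_{t=1}^N\langle f,\phi_t\rangle\,(q_t-x).$$

Vectors of the Hilbert space are never stored. We only assume that $\langle\phi(p),\phi(q)\rangle$ and $\langle f,\phi(q)\rangle$ can be evaluated in $O(d)$ time.

Imagine a learner who predicts each value $\langle f,\phi_t\rangle$, and who is told the correct value only at randomly chosen positions, called *landmarks*. We could estimate $G$ by summing the predictions and adding a sampled correction for their errors. The learner cannot run during the stream, because $f$ is unknown. However, its hypothesis is always a linear combination of the features of earlier landmarks. Two counters per landmark therefore allow us to replay it once $f$ is known.

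### 2.1 Landmarks and the Estimation Error

Put $\hat\phi_t=\phi_t/\|\phi_t\|$, with $\hat\phi_t=0$ if $\phi_t=0$.

---

**Algorithm 1** LandmarkSketch

**Input:** The stream, probabilities $\rho_t\in(0,1]$, and afterwards a query $(f,x)$.

**Output:** An estimate $\tilde G$ of $G(f,x)$.

1. Make each index $t$ a landmark independently with probability $\rho_t$.
2. For every landmark $j$, store $j$ and $q_j$, and maintain
$$\nu_j=\sum_{t>j}\langle\hat\phi_j,\phi_t\rangle,\qquad V_j=\sum_{t>j}\langle\hat\phi_j,\phi_t\rangle\,q_t .$$
3. Given the query, compute for the landmarks $j$ in increasing order
$$\alpha_j=\langle f,\hat\phi_j\rangle-\sum_{\text{landmarks }i<j}\alpha_i\langle\hat\phi_i,\hat\phi_j\rangle .$$
4. Return $\displaystyle\tilde G=\sum_{\text{landmarks }j}\alpha_j\Big(V_j-\nu_jx+\frac{\|\phi_j\|}{\rho_j}(q_j-x)\Big)$.

---

With $m$ landmarks, the sketch takes $O(md)$ space, $O(md)$ time per stream point and $O(m^2d)$ time per query.

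**Theorem 1** *Fix a query $(f,x)$. Suppose that $\|f\|\,\|\phi_t\|\,\|q_t-x\|\le\tau\rho_t$ for every $t$ with $\rho_t<1$. Then $\mathbb E\|\tilde G-G(f,x)\|^2\le\tau^2$. Moreover, the landmarks always satisfy $\sum_j\alpha_j^2\le\|f\|^2$.*

*Proof* We may assume $f\ne0$. Let $\xi_t$ be the indicator that $t$ is a landmark. For all $t$, define recursively

$$g_t=\sum_{j<t}\xi_j\alpha_j\hat\phi_j,\qquad\alpha_t=\langle f-g_t,\hat\phi_t\rangle .$$

This agrees with Step 3 on the landmarks, and $\alpha_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. By Pythagoras, $\|f-g_{t+1}\|^2=\|f-g_t\|^2-\xi_t\alpha_t^2$. Hence $\sum_t\xi_t\alpha_t^2\le\|f\|^2$, and taking expectations gives $\sum_t\rho_t\,\mathbb E\alpha_t^2\le\|f\|^2$.

Exchanging the order of summation gives

$$\sum_j\xi_j\alpha_j(V_j-\nu_jx)=\sum_t\langle g_t,\phi_t\rangle(q_t-x).$$

Since $\langle f,\phi_t\rangle=\langle g_t,\phi_t\rangle+\alpha_t\|\phi_t\|$, it follows that

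$$\tilde G-G=\sum_t\Big(\frac{\xi_t}{\rho_t}-1\Big)\alpha_t\|\phi_t\|(q_t-x).$$

The summands are martingale differences, so

$$\mathbb E\|\tilde G-G\|^2=\sum_t\Big(\frac1{\rho_t}-1\Big)\|\phi_t\|^2\|q_t-x\|^2\,\mathbb E\alpha_t^2\le\frac{\tau^2}{\|f\|^2}\sum_t\rho_t\,\mathbb E\alpha_t^2\le\tau^2.\qquad\square$$

### 2.2 Feature Maps for the Logarithm

For $h>0$, let $\ell_x(q)=\ln(h^2+\|q-x\|^2)$. We need two ways of writing this function as an inner product. The first uses Schoenberg's embedding [23]. Its feature map does not depend on $h$, so it can be used before the scale of the data is known.

**Lemma 1** *For $c\in\mathbb R^d$ and $0<\beta\le1/2$, there is a map $\phi$ with*

$$\langle\phi(p),\phi(q)\rangle=\|p-c\|^{2\beta}+\|q-c\|^{2\beta}-\|p-q\|^{2\beta}$$

*and the following property. For all $x$ and $h>0$, there is an $f$ with $\|f\|\le2h^{-\beta}/\beta$ such that for all $q$,*

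$$\langle f,\phi(q)\rangle=\ell_x(q)-\ell_x(c),\qquad\|f\|\,\|\phi(q)\|\le\frac2\beta\Big(\frac{\|q-c\|}h\Big)^{\beta}.$$

*Proof* Let $A=\beta/\Gamma(1-\beta)$. Consider the complex square-integrable functions of $(v,\omega)\in(0,\infty)\times\mathbb R^d$, where $v$ has measure $Av^{-1-\beta}dv$ and $\omega$ is standard Gaussian. We use the real part of the usual inner product. The functions $\chi_q=\exp(i\sqrt{2v}\langle\omega,q\rangle)$ satisfy $\mathbb E_\omega\,\chi_p\overline{\chi_q}=e^{-v\|p-q\|^2}$. Set

$$\phi(q)=\chi_q-\chi_c,\qquad f=-A^{-1}v^\beta e^{-vh^2}\chi_x .$$

The formula for $\langle\phi(p),\phi(q)\rangle$ follows from $A\int_0^\infty(1-e^{-va})v^{-1-\beta}dv=a^\beta$. By Frullani's integral,

$$\langle f,\phi(q)\rangle=\int_0^\infty e^{-vh^2}\big(e^{-v\|c-x\|^2}-e^{-v\|q-x\|^2}\big)\frac{dv}v=\ell_x(q)-\ell_x(c).$$

Finally, $\|\phi(q)\|^2=2\|q-c\|^{2\beta}$ and

$$\|f\|^2=A^{-1}\Gamma(\beta)(2h^2)^{-\beta}=\frac{\pi(2h^2)^{-\beta}}{\beta\sin\pi\beta}\le\frac{\pi h^{-2\beta}}{2\beta^2}.\qquad\square$$

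The second map handles points that are far from a known ball containing $x$.

**Lemma 2** *Given $c$, $\delta>0$ and $h>0$, there is a map $\phi$ on $\{q:\|q-c\|>6\delta\}$, with inner products computable in $O(d)$ time, that has the following property. For every $x\in B(c,\delta)$, there is an $f$ with $\|f\|\le1$ such that for all such $q$,*

$$\langle f,\phi(q)\rangle=\ell_x(q)-\ell_c(q),\qquad\|\phi(q)\|\,\|q-x\|\le7\delta .$$

*Proof* Let $r=\|q-c\|$, and define two vectors of $\mathbb R^{d+1}$:

$$\zeta(q)=\frac{(4\delta(q-c),\,-2\delta^2)}{h^2+r^2},\qquad\zeta'=\Big(\frac{x-c}{2\delta},\,\frac{\|x-c\|^2}{2\delta^2}\Big).$$

Then $1-\langle\zeta(q),\zeta'\rangle=(h^2+\|q-x\|^2)/(h^2+r^2)$. Also $\|\zeta'\|^2\le1/2$ and $\|\zeta(q)\|^2\le17\delta^2/r^2<1/2$.

On vectors with $\|y\|^2\le1/2$, the map $\psi(y)=(y^{\otimes j}/\sqrt j)_{j\ge1}$ satisfies $\langle\psi(y),\psi(y')\rangle=-\ln(1-\langle y,y'\rangle)$ and $\|\psi(y)\|^2\le2\|y\|^2$. Take $\phi(q)=\psi(\zeta(q))$ and $f=-\psi(\zeta')$. Then $\|\phi(q)\|\,\|q-x\|\le(\sqrt{34}\,\delta/r)(7r/6)\le7\delta$. □

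## 3 Solving Truth Discovery with Landmark Sketch

We begin with the known elimination of the weights, which is a form of Gibbs' inequality.

**Lemma 3** ([16]; see [11, Lemma 1]) *For fixed $x$, the weights $w_i=\ln\big(\sum_j\|p_j-x\|^2/\|p_i-x\|^2\big)$ minimize (1).*

It therefore suffices to output $x$ and $\sum_j\|p_j-x\|^2$, from which the weight of any source follows in $O(d)$ time. The sum is determined by $x$, $\sum_jp_j$ and $\sum_j\|p_j\|^2$.

For $h\ge0$, define the following functions of $x$:

$$a_i=h^2+\|p_i-x\|^2,\quad S=\sum_ia_i,\quad w_i=\ln\frac S{a_i},\quad W=\sum_iw_i,\quad F_h=\sum_iw_ia_i .$$

Terms with $a_i=0$ contribute $0$ to $F_h$. Our task is to minimize the continuous function $F=F_0$. Projecting onto the convex hull of $P$ increases no distance to $P$, so $F$ has a minimizer $p^*$. Write $F^*=F(p^*)$.

**Lemma 4** *Wherever all $a_i$ are positive, we have $W\ge n\ln n$,*

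$$\nabla F_h=2\sum_iw_i(x-p_i),\qquad\text{and}\qquad2(W-2n)I\preceq\nabla^2F_h\preceq2WI .$$

*Proof* The first claim is Jensen's inequality applied to $\sum_ie^{-w_i}=1$. The gradient formula holds because $F_h=S\ln S-\sum_ia_i\ln a_i$ has partial derivative $w_i$ in $a_i$. For a unit vector $e$, put $y_i=\langle e,x-p_i\rangle$. Differentiating again gives

$$e^{\mathsf T}\nabla^2F_h\,e=2W-4\Big(\sum_i\frac{y_i^2}{a_i}-\frac{(\sum_iy_i)^2}S\Big).$$

The bracket is nonnegative by Cauchy–Schwarz, and it is at most $n$ because $y_i^2\le a_i$. □

Assume for now that $n\ge8$. Since $\ln8>2$, we have $W-2n=\Omega(W)$. Thus for $h>0$ the function $F_h$ is strongly convex and has a unique minimizer $x_h$.

The following quantities describe the location and the scale of the data. All of them are computed deterministically during the first pass in $O(d)$ space.

- Let $c_0$ be an endpoint of the closest pair among $p_1,p_2,p_3$.
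- While reading, hold back one point that is farthest from $c_0$ so far, and release the others. Let $q_1,\dots,q_N$, with $N=n-1$, be the released points in order of release. Let $p_o$ be the point held at the end, and let $D=\|p_o-c_0\|$.
- Let $\mu_t$ be the mean of $q_1,\dots,q_t$, and let $\mu=\mu_N$.
- Let $z_1=0$. For $t\ge2$, let $z_t$ be $\|q_t-\mu_{t-1}\|$, rounded up to an integer power of $4$ if it is nonzero. Let $\sigma=\big(\frac1n\sum_tz_t^{3/2}\big)^{2/3}$.

If $\sigma=0$, then all $q_t$ coincide and $F(q_1)=0$, so we output $q_1$. Otherwise $0<\sigma\le8D$, and $c_0$ is one of the $q_t$. For a constant $\eta\le1/4$ to be fixed shortly, set

$$h=\eta\epsilon\sigma,\qquad L=\ln\frac{8nD}\sigma,\qquad\Lambda=\ln n+2\ln\Big(1+\frac{2D}h\Big).$$

These definitions give

$$L\ge\ln n,\qquad\ln\frac n\epsilon\le\Lambda\le2L+2\ln\frac1{\eta\epsilon}. \tag{2}$$

The next lemma is proved in Section 3.1.

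**Lemma 5** *The following hold, with hidden constants independent of $\eta$.*

*(a) $\|q_t-\mu\|\le z_t+\sigma(n/t)^{2/3}$, $\ \sum_tz_t\le n\sigma$, and $\sum_t\|q_t-\mu\|\le4n\sigma$.*

*(b) $F^*=\Omega(nL\sigma^2)$.*

*(c) At every point, the weights of $F_h$ are at most $\Lambda$, and $F\le F_h\le F+nh^2(\Lambda+1)$.*

*(d) For every constant $A$, the weights of $F_h$ satisfy $W=\Omega(nL)$ on $B(\mu,An\sigma)$. Moreover, $\|x_h-\mu\|\le6n\sigma$ and $\|x_h-\mu\|=O(\sigma\Lambda/L)$.*

By (2), $nh^2(\Lambda+1)=O(\eta\epsilon nL\sigma^2)$. Using (b), we fix $\eta$ so that $nh^2(\Lambda+1)\le\epsilon F^*/2$. Then (c) and Lemma 4 give, for every $x$,

$$F(x)\le F_h(x_h)+n\Lambda\|x-x_h\|^2\le(1+\epsilon/2)F^*+n\Lambda\|x-x_h\|^2. \tag{3}$$

So it suffices to get close to $x_h$, which is the fixed point of

$$T(x)=x-\frac{\nabla F_h(x)}{2n\Lambda}.$$

By Lemmas 4 and 5, the Jacobian of $T$ is symmetric with eigenvalues in $[0,1-\Omega(L/\Lambda)]$ on $B(\mu,An\sigma)$, for any constant $A$.

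The *main case* is $n\ge8$ and $n>\epsilon^{-1/(2k)}$. Here $\Lambda=O(L)$ by (2). Hence there is a constant $C_1\ge1$ such that $x_h\in B(\mu,\delta_1)$, where $\delta_1=C_1\sigma$. There is also a constant $\kappa\in(0,1)$ such that $T$ is $\kappa$-Lipschitz on $B(\mu,3\delta_1)$. The following lemma is proved in Section 3.2.

**Lemma 6** *In the main case, let $s\ge2$, and let $B=B(c,\delta)$ contain $x_h$. Suppose that either*

*(i) the current pass is the first one and $B=B(\mu,\delta_1)$, or*

*(ii) the current pass is a later one, $\delta\le\delta_1$, and $B$ is known when the pass starts.*

*Then this pass yields, in $O(sd)$ space and $O(sdn)$ time, a point $c'$ such that $\|c'-x_h\|\le C_2\delta/s$ with probability at least $1-1/(10k)$. Here $C_2\ge1$ is a constant.*

This leads to the following algorithm for the main case, where $C_3\ge2$ is a sufficiently large constant.

1. Set $s=C_2C_3\,\epsilon^{-1/(2k)}$. The first ball has center $c_1=\mu$ and radius $\delta_1$.
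2. For $i=1,\dots,k$, apply Lemma 6 to $B(c_i,\delta_i)$ in pass $i$. Call the result $c_{i+1}$, and set $\delta_{i+1}=C_2\delta_i/s$.
3. Output $c_{k+1}$.

**Theorem 2** *Fix $k\ge1$. Given $\epsilon\in(0,1)$ and any stream of $n$ points in $\mathbb R^d$, a $(1+\epsilon)$-approximate solution of the truth discovery problem can be computed with probability at least $9/10$ in $k$ passes and $O(d\epsilon^{-1/(2k)})$ space. The running time is $O(dn\epsilon^{-1/(2k)})$ for $n\ge8$, and $O(d\epsilon^{-6})$ for $n\le7$.*

*Proof* In the main case, with probability at least $9/10$, we have $x_h\in B(c_i,\delta_i)$ for all $i\le k+1$. Since $\delta_{k+1}=C_1C_3^{-k}\sqrt\epsilon\,\sigma$ and $\Lambda=O(L)$, Lemma 5(b) gives $n\Lambda\delta_{k+1}^2\le\epsilon F^*/2$ for large $C_3$. Now apply (3).

If $8\le n\le\epsilon^{-1/(2k)}$, store the input and iterate $T$ exactly, starting from $\mu$. On $B(x_h,6n\sigma)\subseteq B(\mu,12n\sigma)$, the map $T$ contracts by a factor $1-\Omega(1/\ln(2/\epsilon))$. After $O(\ln^2(2/\epsilon))=O(\epsilon^{-1/(2k)})$ steps, the iterate is within distance $h$ of $x_h$, which suffices by (3).

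If $n\le7$, store the input and try the means of all $O(\epsilon^{-6})$ multisets of $m=\lceil1/\epsilon\rceil$ input points, enumerated by their multiplicities. These include all input points. If $p^*\notin P$, then $p^*$ is the mean of $P$ under its optimal weights $w_i$. As in [12], the mean $\bar x$ of $m$ independent samples drawn with probabilities $w_i/W$ satisfies $\mathbb E\sum_iw_i\|p_i-\bar x\|^2=(1+1/m)F^*$. So one of the candidates is a $(1+\epsilon)$-approximation. □

### 3.1 Estimating the Scale

Here we prove Lemma 5.

**Part (a).** We have $\|q_t-\mu_t\|\le z_t$ and $\|\mu_i-\mu_{i-1}\|\le z_i/i$. By Hölder's inequality,

$$\|\mu_t-\mu\|\le\sum_{i>t}\frac{z_i}i\le n^{2/3}\sigma\Big(\sum_{i>t}i^{-3}\Big)^{1/3}\le\sigma(n/t)^{2/3}.$$

Hölder's inequality also gives $\sum_tz_t\le n\sigma$. The last claim follows from $\sum_{t\le n}(n/t)^{2/3}\le3n$.

**Part (b).** Let $r_1\ge\dots\ge r_n$ be the distances from $p^*$ to the input points. Two of $p_1,p_2,p_3$ lie in $B(p^*,r_2)$. The closest pair among the three therefore has length at most $2r_2$ and has an endpoint in this ball. Hence $\|c_0-p^*\|\le3r_2$.

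It follows that at least $n-1$ input points are within $4r_2$ of $c_0$. Since $p_o$ is farthest from $c_0$, all $q_t$ are within $4r_2$ of $c_0$. Thus $y_t=\|q_t-p^*\|$ is at most $7r_2$, and

$$\sum_ty_t^{3/2}\le(7^{3/2}+1)\sum_{j\ge2}r_j^{3/2}.$$

Also $z_t\le4\big(y_t+\frac1{t-1}\sum_{i<t}y_i\big)$ for $t\ge2$. By Hardy's inequality, the running averages of a nonnegative sequence have $\ell_{3/2}$-norm at most three times that of the sequence. Consequently $n\sigma^{3/2}=O(\sum_{j\ge2}r_j^{3/2})$.

For $j\ge2$, let $\lambda_j>0$ be any lower bound on the optimal weight of the point at distance $r_j$. Hölder's inequality gives $\sum_{j\ge2}r_j^{3/2}\le(F^*)^{3/4}(\sum_{j\ge2}\lambda_j^{-3})^{1/4}$. Hence

$$F^*=\Omega\Big(n\sigma^2\Big(\frac1n\sum_{j\ge2}\lambda_j^{-3}\Big)^{-1/3}\Big). \tag{4}$$

The choice $\lambda_j=\ln j$ is always valid. Note also that $S\ge D^2/2$ everywhere, because $c_0$ and $p_o$ are input points. There are three cases.

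- If $D\le n^3\sigma$, then $L=O(\ln n)$. Use (4) with $\lambda_j=\ln j$ and $\sum_{j=2}^n(\ln j)^{-3}=O(n/\ln^3n)$.
- If $D>n^3\sigma$ and $r_2^2\le D\sigma$, use (4) with $\lambda_j=\ln(D/(2\sigma))=\Omega(L)$.
- If $D>n^3\sigma$ and $r_2^2>D\sigma$, then $F^*\ge r_2^2\ln2\ge n\sigma^2(D/\sigma)^{2/3}\ln2=\Omega(nL\sigma^2)$.

**Part (c).** The diameter of $P$ is at most $2D$, so $\sqrt{a_j}\le\sqrt{a_i}+2D$ for all $i,j$. Since $a_i\ge h^2$, we get $S/a_i\le n(1+2D/h)^2$, that is, $w_i\le\Lambda$.

For $0<v\le h^2$, the same argument shows that the weights of $F_{\sqrt v}$ lie in $[0,\Lambda+\ln(h^2/v)]$. Their sum is the derivative of $F_{\sqrt v}(x)$ in $v$. Integrating over $(0,h^2]$ proves the claim.

**Part (d).** Let $w_t,a_t$ refer to $q_t$, and let $W_Q,S_Q$ be their sums over $t$. Since $\sum_te^{-w_t}\le1$, we have $W_Q\ge N\ln N$. On $B(\mu,An\sigma)$, part (a) gives $a_t\le((A+5)n\sigma)^2$. Together with $S\ge D^2/2$, this yields $w_t\ge2L-O(\ln n)$. The two lower bounds imply $W\ge W_Q=\Omega(nL)$ on this ball.

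At $x_h$ the gradient vanishes, so

$$W_Q(x_h-\mu)=\sum_tw_t(q_t-\mu)+w_o(p_o-x_h).$$

Since $w_o=\ln(1+S_Q/a_o)\le\sqrt{S_Q/a_o}$, the last term has norm at most

$$\sqrt{S_Q}\le\sqrt N(\|x_h-\mu\|+h)+4n\sigma\le\sqrt N\|x_h-\mu\|+5n\sigma .$$

As $N\ge7$, we have $\sqrt N\le W_Q/5$. Therefore

$$\tfrac45W_Q\|x_h-\mu\|\le\sum_tw_t\|q_t-\mu\|+5n\sigma. \tag{5}$$

Using $\|q_t-\mu\|\le4n\sigma$ and $W_Q\ge13$ in (5) gives $\|x_h-\mu\|\le6n\sigma$. Hence $W_Q=\Omega(nL)$ at $x_h$. By (a) and (c), the right side of (5) is at most $(4\Lambda+5)n\sigma$. Thus $\|x_h-\mu\|=O(\sigma\Lambda/L)$. □

### 3.2 Shrinking the Ball in One Pass

Here we prove Lemma 6. By Lemma 4,

$$T(x)=x+\frac1{n\Lambda}\Big(w_o(p_o-x)+\ln S\cdot\sum_t(q_t-x)-\sum_t\ell_x(q_t)(q_t-x)\Big). \tag{6}$$

Everything except the last sum can be evaluated exactly from $O(d)$ stored words.

For $u\ge1$, call a random map $\tilde T$ a *$u$-estimator* for $B=B(c,\delta)$ if

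$$\mathbb E\|\tilde T(x)-T(x)\|^2=O(\delta^2/u^2)\quad\text{for each fixed }x\in B.$$

We will build one from independently chosen landmarks whose expected number is at most $4u$. Given a capacity $M$, building it and evaluating it once take $O(Md)$ space and $O(Mdn)$ time in the worst case. The construction is correct unless it *overflows*, meaning that there are more than $M$ landmarks.

Throughout, $\beta=1/\ln(n/\epsilon)\le1/2$, and $U_1,\dots,U_N$ are independent and uniform in $\{1,\dots,n\}$.

#### 3.2.1 The First Pass

We use Lemma 1 with center $c_0$, which is known after three points. The last sum in (6) is then $\ell_x(c_0)\sum_t(q_t-x)+G(f,x)$. Lemma 5(a) gives $\|q_t-c_0\|/h\le8n/(\eta\epsilon)$. By the choice of $\beta$ and by (2),

$$\|f\|\,\|\phi_t\|=O(\ln(n/\epsilon))=O(\Lambda).$$

Let $\omega_t=\max\{z_t/\sigma,(n/t)^{2/3}\}\ge1$, and make $t$ a landmark if $U_t\le u\omega_t$. Then $\sum_t\rho_t\le\frac un\sum_t\omega_t\le4u$. If $\rho_t<1$, then $\rho_t=\lfloor u\omega_t\rfloor/n\ge u\omega_t/(2n)$. For such $t$ and $x\in B(\mu,\delta_1)$, Lemma 5(a) gives

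$$\|q_t-x\|\le2\sigma\omega_t+\delta_1\le3\delta_1\omega_t\le6n\delta_1\rho_t/u .$$

So Theorem 1 applies with $\tau=O(n\Lambda\delta_1/u)$, and (6) yields a $u$-estimator.

The sampling rule refers to $\sigma$, which is known only when the pass ends. We resolve this as in priority sampling [7]. Keep one list of the $M$ indices with the largest keys $z_t/U_t$ so far, and another of the $M$ indices with the largest keys $t^{-2/3}/U_t$. For each listed index, store $z_t$, $U_t$ and the data of Step 2 of Algorithm 1. Its counters do not depend on which other indices are landmarks.

An index is a landmark exactly when its first key is at least $\sigma/u$ or its second key is at least $n^{-2/3}/u$. Without overflow, every landmark therefore stays in one of the lists from its arrival to the end. At the end we discard the other indices.

#### 3.2.2 The Later Passes

Now $h$, $c$ and $\delta$ are known. Make $t$ a landmark if $U_t\le u$. Then $\sum_t\rho_t\le u$, and $\rho_t\ge u/(2n)$ whenever $\rho_t<1$. Split the stream into two parts with separate sketches.

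For the points with $\|q_t-c\|\le6\delta$, use Lemma 1 with center $c$, and record their number and their sum. Since $\delta/h\le C_1/(\eta\epsilon)$, every $x\in B$ satisfies $\|f\|\,\|\phi_t\|\,\|q_t-x\|=O(\Lambda\delta)$.

For the remaining points, use Lemma 2, and record the sums of $\ell_c(q_t)$ and of $\ell_c(q_t)q_t$. Here $\|f\|\,\|\phi_t\|\,\|q_t-x\|\le7\delta$.

In each part, the contribution to the last sum in (6) is $G(f,x)$ plus a term determined by the recorded sums. Theorem 1 applies to both parts with $\tau=O(n\Lambda\delta/u)$, so we again obtain a $u$-estimator.

#### 3.2.3 Applying the Estimators

An estimator is only guaranteed to be accurate at a point chosen independently of it. We therefore use a fresh one for every step of the descent. Early errors are damped by the later contractions, so the early estimators can be small.

---

**Algorithm 2** Shrinking the Ball

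**Input:** The stream, $s\ge2$, and $B=B(c,\delta)$ as in Lemma 6. In the first pass, $B$ is needed only in Step 3.

**Output:** A point $c'$ close to $x_h$.

1. Set $J=\lceil\log_{1/\kappa}s\rceil$, and $u_j=s\kappa^{(J-j)/2}$ for $j=1,\dots,J$.
2. During the pass, build independent $u_j$-estimators $\tilde T_j$ with capacities $\lceil Ku_j\rceil$, where $K$ is a large constant.
3. Set $x^{(0)}=c$. For $j=1,\dots,J$, let $x^{(j)}$ be the point of $B$ closest to $\tilde T_j(x^{(j-1)})$.
4. Return $x^{(J)}$.

---

The $u_j$ increase geometrically from $u_1\ge\sqrt s$ to $u_J=s$. Hence $\sum_ju_j=O(s)$, which gives the time and space bounds, and $\sum_j1/u_j=O(1)$. The number of landmarks of $\tilde T_j$ has mean and variance at most $4u_j$. By Chebyshev's inequality, the probability of any overflow is at most $\sum_j4/((K-4)^2u_j)$. This is at most $1/(20k)$ for large $K$.

We analyze the process with unlimited capacities, which agrees with Algorithm 2 when there is no overflow. Let $e_j=(\mathbb E\|x^{(j)}-x_h\|^2)^{1/2}$. Since $x_h\in B$, we have $B\subseteq B(\mu,3\delta_1)$, and projecting onto $B$ does not increase the distance to $x_h$. Also, $x^{(j-1)}$ is independent of $\tilde T_j$. Thus $e_j\le\kappa e_{j-1}+O(\delta/u_j)$, and

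$$e_J\le\kappa^J\delta+O(\delta/s)\sum_{j=1}^J\kappa^{(J-j)/2}=O(\delta/s).$$

By Markov's inequality, $\|x^{(J)}-x_h\|\le C_2\delta/s$ fails with probability at most $1/(20k)$, for a suitable constant $C_2$. This proves Lemma 6. □

### 3.3 Counting Bits

Suppose that the input coordinates are integers of absolute value at most $R$, and let $X=ndR/\epsilon$. We check that the state carried from one input point to the next fits in $O(d\epsilon^{-1/(2k)}\log X)$ bits. This state is what Section 4 bounds from below. Only the main case needs an argument, since otherwise the state consists of input points.

The stored points and indices, the $U_t$, the number $D^2$, and the sums of points and of squared norms are integers of size $X^{O(1)}$. Every nonzero $z_t$ is a power of $4$ between $1/n$ and $X^{O(1)}$, so $\sum_tz_t^{3/2}$ is stored exactly. This sum determines $\sigma$, $h$ and all $\delta_i$, which lie between $X^{-O(1)}$ and $X^{O(1)}$.

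For a large constant $C$, round each value $\langle\hat\phi_j,\phi_t\rangle$ and $\ell_c(q_t)$ to a multiple of $X^{-C}$ before it enters a counter. These values have size $X^{O(1)}$, and $|\alpha_j|\le\|f\|\le X^{O(1)}$ by Theorem 1 and Lemmas 1 and 2. The rounding therefore changes $\tilde T_j$ on $B$ by at most $X^{O(1)-C}\le\delta/s$. Rounding the coordinates of $c'$ in the same way moves it by at most $\delta/s$. Both errors are absorbed into $C_2$.

## 4 A Lower Bound on the Space

In this section an algorithm may perform arbitrary measurable computations and has free access to random bits. Its *memory* is the number of bits that it keeps between consecutive input points. Its output is computed from its final state.

We reduce from the following *vector chasing* game. Let $m_0=\dots=m_{k-1}=m\le m_k$. Player $0$ holds a uniformly random standard basis vector $b_0\in\mathbb R^m$. For $1\le j\le k$, player $j$ holds the matrix $A_j$ formed by the first $m$ columns of a Haar-random element of $SO(m_j)$. The inputs are independent. Define the unit vectors $b_j=A_jb_{j-1}$.

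There are $k$ rounds. In each round, the players write messages of prescribed lengths on a common board, in the order $k,k-1,\dots,0$. At the end a unit vector $y$ is computed from the board. The players *win* if $\langle y,b_k\rangle^2\ge3/4$.

**Lemma 7** *For sufficiently large $m$, a protocol that wins with probability at least $1/2$ writes $\Omega(m\,m_1)$ bits.*

**Lemma 8** *Let $m^*=\min\{n,\,d,\,\epsilon^{-1/(2k)}/\ln n\}$ be sufficiently large. There is an $m=\Theta(m^*)$ such that, with $m_k=d-km\ge d/2$, the following holds. Each player can turn its own input into a list of points of $\mathbb Z^d$ with coordinates of size $O(d)$. The lists have prescribed lengths that sum to $n$, and every $(1+\epsilon)$-approximate truth vector of these points determines a winning $y$.*

The two lemmas are proved below. Together they give the lower bound.

**Theorem 3** *Fix $k\ge1$, and let $m^*=\min\{n,\,d,\,\epsilon^{-1/(2k)}/\ln n\}$ exceed a sufficiently large constant. Any $k$-pass algorithm that finds a $(1+\epsilon)$-approximate truth vector of $n$ points in $\mathbb R^d$ with probability at least $1/2$ needs $\Omega((m^*)^2)$ bits of memory. If $k=1$, it needs $\Omega(d\,m^*)$ bits. This holds even for integer coordinates of $O(\log d)$ bits.*

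*Proof* Concatenate the lists of Lemma 8 in the order $k,\dots,0$. In each round the players simulate one pass. Each player runs the algorithm on its own list and writes the resulting state on the board. This makes $k(k+1)$ messages, and the players win with probability at least $1/2$. Apply Lemma 7, noting that $m_1\ge d/2$ when $k=1$. □

For example, take $n=d=\lceil\epsilon^{-1/(2k)}\rceil$. The lower bound is then $\Omega(d\epsilon^{-1/(2k)}/\log^2(1/\epsilon))$ bits, while Section 3.3 gives $O(d\epsilon^{-1/(2k)}\log(1/\epsilon))$ bits on these inputs. So the exponent in Theorem 2 is optimal for every $k$.

### 4.1 Chasing a Vector

Here we prove Lemma 7. We use the following concentration inequality [19, Theorem 5.17].

**Fact 1** *If $H:SO(l)\to\mathbb R$ is $\lambda$-Lipschitz in the Frobenius norm, then under Haar measure $\Pr[H\ge\mathbb EH+v]\le\exp(-(l-2)v^2/(24\lambda^2))$ for all $v>0$.*

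By averaging, we may assume that the protocol is deterministic. Suppose that it writes $K$ bits, and let $r=\lfloor m/(64(k+1)^2)\rfloor$. Let $\mathcal F_j$ consist of the messages of the first $j$ rounds together with $b_0,\dots,b_{j-1}$. Let $\Sigma_j=\mathbb E[b_jb_j^{\mathsf T}\mid\mathcal F_j]$. Let $Q_j$ be the orthogonal projection onto $r$ leading eigenvectors of $\Sigma_j$, chosen by a fixed measurable rule. Put

$$\gamma_j=(\mathbb E\|Q_jb_j\|^2)^{1/2}.$$

Since $\Sigma_0=I/m$, we have $\gamma_0=\sqrt{r/m}$. The output $y$ is determined by $\mathcal F_k$, so $\gamma_k^2\ge\mathbb E[y^{\mathsf T}\Sigma_ky]=\mathbb E\langle y,b_k\rangle^2\ge3/8$. We will show that

$$\gamma_j\le\gamma_{j-1}+\sqrt{r/m}+O\Big(\sqrt{\frac{K+1}{r\,m_j}}\Big)\qquad(1\le j\le k). \tag{7}$$

Since $(k+1)\sqrt{r/m}\le1/8$ and $m_j\ge m_1$, summing (7) gives $K+1=\Omega(rm_1)$, which proves the lemma.

Fix $j$. Let $\Pi$ be the board just after player $j$ has written in round $j$, and let $\mathbf b=(b_0,\dots,b_{j-2})$. Call players $j,\dots,k$ *upper* and the other players *lower*. The inputs that produce a given board form a product of a set of upper inputs and a set of lower inputs, and each message restricts only the set of its own side. The vectors $b_0,\dots,b_{j-1}$ depend only on the lower inputs. In round $j$, the upper players write first. This has two consequences.

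1. The law of $A_j$ given $\mathcal F_j$ depends only on $\Pi$. Hence $Q_j$ is a function $Q_j(\Pi,b_{j-1})$.
2. Given $(\Pi,\mathbf b)$, the vector $b_{j-1}$ is independent of $A_j$, and it has the same law as it has given $\mathcal F_{j-1}$.

A value $(\pi,\mathbf b)$ determines $Q_{j-1}$ and the law in item 2. For $b$ drawn from this law and any $m_j\times m$ matrix $A$, define

$$H_{\pi,\mathbf b}(A)=\big(\mathbb E_b\|Q_j(\pi,b)\,A\,(I-Q_{j-1})b\|^2\big)^{1/2}.$$

Set $H_{\pi,\mathbf b}=0$ for values that cannot occur. Split $b_{j-1}$ into $Q_{j-1}b_{j-1}$ and $(I-Q_{j-1})b_{j-1}$. The triangle inequality and item 2 give

$$\gamma_j\le\gamma_{j-1}+\big(\mathbb E\,H_{\Pi,\mathbf b}(A_j)^2\big)^{1/2}\le\gamma_{j-1}+\big(\mathbb E\max_\pi H_{\pi,\mathbf b}(A_j)^2\big)^{1/2}. \tag{8}$$

Each $H_{\pi,\mathbf b}$ is a seminorm. Since $\Sigma_{j-1}$ has trace $1$, the second moment matrix of $(I-Q_{j-1})b$ has operator norm at most $1/r$. Thus $H_{\pi,\mathbf b}(A)\le\|A\|_F/\sqrt r$, so $H_{\pi,\mathbf b}$ is $r^{-1/2}$-Lipschitz.

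Now condition on $\mathbf b$ alone. This leaves the law of $A_j$ unchanged. A fixed unit vector is mapped by $A_j$ to a uniformly random unit vector, so $\mathbb E\,H_{\pi,\mathbf b}(A_j)^2\le r/m_j\le r/m$ for each fixed $\pi$. Fact 1 and a union bound over at most $2^K$ boards give

$$\Pr\Big[\max_\pi H_{\pi,\mathbf b}(A_j)\ge\sqrt{r/m}+v\Big]\le2^K\exp\big(-(m_j-2)rv^2/24\big).$$

Integrating this tail bound and substituting into (8) proves (7). □

### 4.2 Encoding the Game as a Point Set

Here we prove Lemma 8. Choose a small constant $\theta>0$ depending on $k$, and then a small constant $\theta'>0$ depending on $\theta$ and $k$. Let $m=\lfloor\theta'm^*\rfloor$. In particular, $2km\le\min\{\theta n,d\}$. The constants in $O(\theta)$ below do not depend on $\theta$ or $\theta'$.

Split the coordinates of $\mathbb R^d$ into blocks $0,\dots,k$ of sizes $m_0,\dots,m_k$. Let $\tilde A_j$ be $A_j$ with its entries rounded to multiples of $1/\lceil d/\theta\rceil$, so that $\|\tilde A_j-A_j\|\le\theta$. For $i\le m$, let $v_{j,i}$ have the basis vector $e_i$ in block $j-1$, the vector $\tilde A_je_i$ in block $j$, and zeros elsewhere. Then $\|v_{j,i}\|^2=2+O(\theta)$.

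Let $g=\lfloor(1-\theta)n/(2km)\rfloor$. Player $j\ge1$ lists $g$ copies of each of the points $\pm v_{j,i}$. Player $0$ lists $n_0=n-2kmg\in[\theta n,2\theta n]$ copies of $b_0$, placed in block $0$. Multiplying by $\lceil d/\theta\rceil$ makes all coordinates integers and does not affect approximation ratios. We analyze the unscaled points.

Letting $h\to0$ in Lemma 4 shows that $F$ is strongly convex with modulus $2n(\ln n-2)\ge n\ln n$. By symmetry, only the copies of $b_0$ contribute to $\nabla F(0)$, so $\|\nabla F(0)\|\le2n_0\ln(3n)$. Hence $\|p^*\|=O(\theta)$. All distances from $p^*$ to the points then lie in $[1/2,2]$. So the optimal weights are $\ln n\pm O(1)$, their sum is $W=\Theta(n\ln n)$, and $F^*=O(n\ln n)$.

For $v=v_{j,i}$, the weight of $v$ minus the weight of $-v$ equals

$$\ln\frac{\|p^*+v\|^2}{\|p^*-v\|^2}=2\operatorname{artanh}\frac{2\langle p^*,v\rangle}{\|p^*\|^2+\|v\|^2}=2(1+O(\theta))\langle p^*,v\rangle .$$

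Let $x_0,\dots,x_k$ be the blocks of $p^*$. The numbers $\langle p^*,v_{j,i}\rangle$ are the entries of $y_j=x_{j-1}+\tilde A_j^{\mathsf T}x_j$. With $w_0$ the weight of $b_0$, put

$$\alpha=\frac{n_0w_0}W=\Theta(\theta),\qquad\lambda=\frac{2g}W=\Theta\Big(\frac1{m\ln n}\Big).$$

For large $m$ we have $\lambda\le\theta$. The equation $\nabla F(p^*)=0$ reads

$$x_0=\alpha b_0+\lambda M_1y_1,\qquad x_j=\lambda\big(\tilde A_jM_jy_j+M_{j+1}y_{j+1}\big)\quad(1\le j\le k).$$

Here each $M_j$ is diagonal with $\|M_j-I\|=O(\theta)$, and terms with index $k+1$ are zero. Therefore

$$\|x_j-\lambda A_jx_{j-1}\|\le O(\lambda)\big(\theta\|x_{j-1}\|+\|x_j\|+\|x_{j+1}\|\big). \tag{9}$$

If $\|x_{j+1}\|\le\|x_j\|$, then (9) gives $\|x_j\|\le2\lambda\|x_{j-1}\|$ for small $\theta$. By downward induction from $x_{k+1}=0$, this bound holds for all $j\ge1$. Substituting it back gives

$$\|x_j-\lambda A_jx_{j-1}\|\le O(\theta)\,\lambda\|x_{j-1}\|,\qquad\|x_0-\alpha b_0\|\le O(\theta)\,\alpha .$$

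Since each $A_j$ is an isometry, induction on $j$ yields, for small $\theta$,

$$\|x_k-\alpha\lambda^kb_k\|\le\big((1+O(\theta))^{k+1}-1\big)\alpha\lambda^k\le\alpha\lambda^k/4 .$$

Finally, let $\hat x$ be a $(1+\epsilon)$-approximate truth vector. Strong convexity and $F^*=O(n\ln n)$ give $\|\hat x-p^*\|=O(\sqrt\epsilon)$. On the other hand, $m\ln n\le\theta'\epsilon^{-1/(2k)}$ gives $\alpha\lambda^k=\Omega(\theta\,(\theta')^{-k}\sqrt\epsilon)$. For small $\theta'$, the last block $\hat x_k$ of $\hat x$ is thus within $\alpha\lambda^k/2$ of $\alpha\lambda^kb_k$. Its angle with $b_k$ is at most $30^\circ$, so $y=\hat x_k/\|\hat x_k\|$ wins the game. □
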